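# A Sharp Penalty Threshold for Trust in Stochastic Game Dynamics on Expander Networks under Weak Selection

Claude

*Autonomous unpublished manuscript*

**Abstract.** Trust among self-interested agents can be supported by penalties and by network structure. Lim and Capraro studied their interplay through the local stability of a pair approximation on regular graphs. Here we treat the underlying stochastic process, on every large expander graph whose degrees are within a constant factor of one another. Selection is weak but large compared with the inverse population size, and mutation is weaker than selection. We find a penalty threshold determined by two coefficients of the network. Above it, the stationary distribution concentrates exponentially near full trust, however rare mutations are. Below it, the mean frequency of the prosocial strategy stays bounded away from one, provided that mutations are not too rare. On regular expanders, one of the two conditions given by the pair approximation is asymptotically exact and the other is always too optimistic. Some regular expanders of large degree need nearly twice the penalty of a well-mixed population.

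**Index Terms.** Game theory, multi-agent system, evolutionary dynamics, trust game, stochastic stability, expander graph.

## I. Introduction

How prosocial behaviour arises and persists among self-interested agents is a basic question of evolutionary game theory [1]. Institutions can promote it by fining antisocial agents, and networks can promote it by letting prosocial agents cluster. An institution therefore needs to know how large a fine a given network requires.

Lim and Capraro [2] addressed this question for the symmetric binary trust game (TG), with return $0<r<1$ and penalty $p$. They used the pair approximation of Ohtsuki and Nowak [3] for regular graphs of degree $k\ge3$. They found that full trust is linearly stable exactly when $p$ exceeds both
$$
p_{1,a}=\frac{k^2+k-2r(k^2+2k-3)}{k^2+k-3}\quad\text{and}\quad p_{1,b}=\frac{k+1-(k+3)r}{k+2}.\tag{1}
$$
Comparison with the well-mixed threshold $1-r$ showed synergy over a wider range of parameters than interference. However, their equations also have a line of equilibria without investment, part of which can remain stable above the threshold. Their claim of global stability appeals to random drift along this line, which the equations do not contain.

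Other studies of trust on networks use first-order expansions in the selection strength [4], pair approximation [5], or mainly simulation [6], [7]. For general games, rigorous scaling limits are known on lattices [8], [9], and first-order fixation conditions are known on arbitrary graphs [10]. The closest rigorous result is due to Chen [11]. For death–birth updating on many large graphs, he proved convergence to a replicator equation whose coefficients come from three coalescing random walks. That limit concerns bounded intervals of rescaled time, so it does not decide between competing stable states.

In this paper we determine the threshold for the stationary distribution of the agent-based process, with all four strategies present. This strengthens the result of [2] in three ways.

1. No pair approximation is made, and global stability is proved. The selection strength and mutation rate must be small, but they may stay fixed as the population grows. The converse, below the threshold, also needs a lower bound on the mutation rate.
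2. The network may be any large expander with comparable degrees. It may be irregular, dense or clustered.
3. On regular expanders, $p_{1,b}$ is asymptotically exact but $p_{1,a}$ is too small. For large degree, interference can occupy almost the whole range of $r$.

Selection through drift among equilibria was studied in models without network structure by Nöldeke and Samuelson [12], Hart [13] and Gorodeisky [14]. We combine that idea with the comparison of transition costs of Freidlin and Wentzell [15], perturbed test functions [16], and voter model duality [17].

## II. Model: The Symmetric Binary Trust Game

An investor either invests ($I$) or does not ($N$), and a trustee is trustworthy ($T$) or untrustworthy ($U$). Without investment both earn $0$. An investment gives $r\in(0,1)$ to both if the trustee is trustworthy. Otherwise it gives $-1$ to the investor and $1$ to the trustee. Each agent plays both roles. We number the strategies $IT,IU,NT,NU$ as $1,2,3,4$.

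### A. Incentives

A trustee who betrays an investor is fined $p\ge0$. As in [2], the payoff matrix is
$$
A=\begin{pmatrix}2r&r-1&r&-1\\ r+1-p&-p&r&-1\\ r&r&0&0\\ 1-p&1-p&0&0\end{pmatrix}.
$$
We omit the uniform tax of [2], which only rescales the selection strength below.

### B. Evolutionary Game Dynamics on Graphs

Agents occupy the $N$ sites of a connected simple graph with degrees $k_i$. Let $Q_{ij}=1/(k_i+1)$ if $j=i$ or $j$ is adjacent to $i$, and $Q_{ij}=0$ otherwise. This kernel is reversible for the distribution $\pi_i\propto k_i+1$.

Let $\mathcal G(K,\gamma)$ be the class of graphs for which $\max k_i\le K\min k_i$ and the second largest eigenvalue of $Q$ is at most $1-\gamma$. In this class $1/K\le N\pi_i\le K$.

In a configuration $\xi$, agent $j$ uses strategy $\xi_j$. Its payoff $f_j$ is the average of $A_{\xi_j\xi_l}$ over its neighbours $l$. Agent $i$ copies agent $j$ at rate
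$$
\frac{Q_{ij}(1+wf_j)}{\sum_lQ_{il}(1+wf_l)},
$$
where $w>0$ is a small selection strength. This is the imitation rule of [3], whose pair approximation is analysed in [2]. Each agent also mutates, at rate $\mu>0$, to a strategy chosen uniformly from the four.

The chain is irreducible. We write $L$ for its generator and $\mathbb P_*,\mathbb E_*$ for stationary probabilities and expectations. The frequency of strategy $a$ is $x_a=\sum_i\pi_i1\{\xi_i=a\}$, which is within a factor $K$ of its unweighted frequency.

### C. Network Coefficients

Draw a site $J_1$ from $\pi$. Given $J_1$, independently draw $J_0$ from $Q^2(J_1,\cdot)$ and a uniform neighbour $J_2$ of $J_1$. From these sites run rate-one $Q$-walks $Y^0,Y^1,Y^2$, which move independently until they meet and then merge. At each time, $Y^0$ and $Y^1$ have law $\pi$, and the law of $Y^2$ is at most $2\pi$.

Consider the partition of the three walks into merged groups at time $\sqrt N$, and put
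$$
q_1=\mathbb P(0|12),\qquad q_2=\mathbb P(1|02),\qquad q_3=\mathbb P(0|1|2),\qquad q=q_1+q_2+q_3 .
$$
The two network coefficients are $\kappa=(q_1-q_2)/q$ and $\lambda=q_3/q$. They define
$$
p_{IU}=1-r-\kappa(1+r),\qquad p_{NU}=\frac{2(p_{IU}-r\lambda)}{1+\lambda-\kappa},\qquad p^*=\max\{p_{IU},p_{NU}\}.\tag{2}
$$
Since $1+\lambda-\kappa=2(q_2+q_3)/q$, the next lemma shows that these quantities are well defined for large $N$.

**Lemma 1.** *There are $C,c>0$, depending only on $K$ and $\gamma$, with the following properties on $\mathcal G(K,\gamma)$.*

*(i) Two independent $Q$-walks from any sites meet during $[s,t]$ with probability at most $C(e^{-2\gamma s}+(t+1)/N)$.*

*(ii) For all large $N$, $q_3\ge c$.*

*Proof.* (i) Let $H_u=e^{u(Q-I)}$. By reversibility and the spectral gap,
$$
\sum_vH_u(i,v)H_u(j,v)\le KH_{2u}(i,j)\le C(e^{-2\gamma u}+1/N).
$$
Walks that meet stay together for a unit of time with probability at least $e^{-2}$. Integrating over $[s,t+1]$ gives the bound.

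(ii) By (i), fix $s$ so that, for large $N$, a meeting among three walks during $[s,\sqrt N]$ has probability at most $1/4$. Let $d$ be the minimum degree. The starting sites fail to be distinct with probability at most $2/d$. Each jump lands on another walk with probability at most $2/d$. Hence $q_3\ge1/2$ if $d\ge d_0=4(2+6s)$.

Otherwise all degrees are at most $Kd_0$. Every leaf is adjacent to a non-leaf, so $J_0,J_1,J_2$ are distinct with probability bounded below. Choose $R$ so that three walks make $R$ or more jumps by time $s$ with probability at most $1/4$. Walks at mutual distances at least $R$ then avoid each other for time $\sqrt N$ with probability at least $1/2$.

For large $N$ there is a site $v$ at distance $2R$ from $\{J_0,J_1,J_2\}$. Move a nearest walk to $v$ along a shortest path. Then move the nearer of the other two along a shortest path until it is at distance $R$ from $v$. These moves cause no meeting and produce mutual distances at least $R$. Their number is bounded, so their probability is bounded below. ∎

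## III. Stationary States and Stability

**Theorem 1.** *Fix $r,\varepsilon\in(0,1)$, $K\ge1$ and $\gamma>0$. There is $\eta>0$ such that the following holds for every graph in $\mathcal G(K,\gamma)$ whenever*
$$
0\le p\le1/\varepsilon,\qquad 1/(\eta N)\le w\le\eta,\qquad 0<\mu\le\eta w .
$$

*(a) If $p\ge p^*+\varepsilon$, then $\mathbb P_*(x_1<1-\varepsilon)\le e^{-\eta wN}$.*

*(b) If $p\le p^*-\varepsilon$ and $\mu\ge\max\{1/(\eta N),e^{-\eta/w}\}$, then $\mathbb E_*x_1\le1-\eta$.*

For example, both parts apply to every sufficiently small fixed $w$, with $\mu=w^2$ and all large $N$.

We argue by contradiction. If one part fails, there are counterexamples with $\eta\to0$. Along this sequence,
$$
w\to0,\qquad wN\to\infty,\qquad \nu:=\mu/w\to0 .
$$
In part (b), also $\mu N\to\infty$ and $w\log(1/\mu)\to0$. Pass to a subsequence on which $p,q_1,q_2,q_3$ converge. By Lemma 1, the limits satisfy $q_3>0$ and the assumed inequality between $p$ and $p^*$.

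In this section, statements refer to all sufficiently late terms of the sequence, and error terms are uniform in the configuration. The constants $C,c>0$ do not depend on the term or on auxiliary parameters chosen later.

### A. Drift and Noise

Using the limiting parameters, define the replicator field
$$
X_a(x)=x_a(F_a-\bar F),\qquad F_a=q_3(Ax)_a+q_2\big((A-A^{\mathsf T})x\big)_a+q_1A_{aa},\qquad \bar F=\sum_bx_bF_b .
$$
It has the form found in [11]. The equations of [2] correspond to $q_1:q_2:q_3=(k+3):3:(k+3)(k-2)$. With $y=x_1+x_3$, direct calculation gives
$$
\begin{aligned}
F_2-F_4&=q_3\big((1+r)y-1\big)-q_2(2-p)(1-y)-q_1p,\\
F_3-F_4&=\big(q_3(p+r-1)-q_2(2-p)\big)(x_1+x_2),\\
F_1-F_2&=F_3-F_4+q_1(p+2r).
\end{aligned}\tag{3}
$$

Since $\pi Q=\pi$, the exact drift of the process is $Lx_a=wS_a+\mu(\frac14-x_a)$, where
$$
S_a=\sum_i\pi_i\sum_{j:\,\xi_j=a}\ \sum_{l:\,\xi_l\ne a}\frac{Q_{ij}Q_{il}(f_j-f_l)}{\sum_vQ_{iv}(1+wf_v)},\qquad |S_a|\le Cx_a(1-x_a).\tag{4}
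$$
This drift depends on the whole configuration. A small correction of the frequencies removes that dependence to leading order.

**Lemma 2.** *Let $t_0\to\infty$ with $t_0w\to0$ and $t_0\le\sqrt N$. There is a function $\hat x(\xi)$ with values in the simplex such that:*

*(i) $\hat x_a=(1+o(1))x_a$, and changing one site changes $\hat x-x$ by $o(1/N)$;*

*(ii) the sum of the squared jumps of $\hat x_a$, weighted by their rates, is at most $C(x_a+\mu)/N$;*

*(iii) $w^{-1}L\hat x_a=X_a(x)+\nu(\frac14-x_a)+o(x_a+\nu)+O(e^{-\gamma t_0/2}+t_0/N)$.*

*Proof.* Put $\Phi_a(b_0,b_1,b_2)=(1\{b_1=a\}-1\{b_0=a\})A_{b_1b_2}$, and define
$$
D_a(\xi,u)=\mathbb E\,\Phi_a\big(\xi_{Y^0_u},\xi_{Y^1_u},\xi_{Y^2_u}\big),\qquad \Psi_a=\int_0^{t_0}D_a(\cdot,u)\,du,\qquad \hat x=x+w\Psi .
$$
By (4) and reversibility, $S_a=D_a(\cdot,0)+O(wx_a)$. Let $L_0$ be the generator for $w=\mu=0$, which is the voter model. Its duality with coalescing walks [17] says that $D_a(\cdot,u)=e^{uL_0}D_a(\cdot,0)$. Thus $L_0\Psi_a=D_a(\cdot,t_0)-D_a(\cdot,0)$.

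We have $\sum_a\Phi_a=0$, and $\Phi_a=0$ unless $b_0=a$ or $b_1=a$. So $\sum_a\Psi_a=0$ and $|\Psi_a|\le Ct_0x_a$. Changing site $i$ matters only when a walk is there, so it changes $\Psi_a$ by at most $Ct_0\pi_i$. This proves (i).

Write $\xi^{ij}$ for the configuration after $i$ copies $j$. We claim that
$$
\sum_{i,j}Q_{ij}\,|\Psi_a(\xi^{ij})-\Psi_a(\xi)|\le Ct_0x_a .\tag{5}
$$
The terms with $\xi_i=a$ or $\xi_j=a$ satisfy this by the bound $Ct_0\pi_i$. In the other terms, the integrand changes only if some walk is at $i$ while $Y^0$ or $Y^1$ is at a site of type $a$. The probabilities of these events sum over $i$ to at most $6x_a$. This proves (5).

Inequality (5) and the jump bound give (ii). They also give $|(L-L_0)\Psi_a|\le Ct_0(wx_a+\mu)$. Hence
$$
w^{-1}L\hat x_a=D_a(\cdot,t_0)+\nu(\tfrac14-x_a)+o(x_a+\nu).
$$

To evaluate $D_a(\cdot,t_0)$, let the groups present at time $s=t_0/2$ continue independently. By Lemma 1(i), the error is $O(e^{-\gamma t_0}+t_0/N)$. A group at $v$ then ends on type $b$ with probability $H_s1_{\{\xi=b\}}(v)$. This function is within $e^{-\gamma s}$ of $x_b$ in $L^2(\pi)$, and each walk has law at most $2\pi$. With error $O(e^{-\gamma s})$, we may therefore give the groups independent types with law $x$.

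The partitions $0|12$, $1|02$ and $0|1|2$ then give $\Phi_a$ the respective means
$$
x_a\Big(A_{aa}-\sum_bx_bA_{bb}\Big),\qquad x_a\big((A-A^{\mathsf T})x\big)_a,\qquad x_a\big((Ax)_a-x\cdot Ax\big).
$$
The other partitions give zero. By Lemma 1(i), the probabilities of these three partitions at time $s$ are $q_1,q_2,q_3$ up to $o(1)$. This proves (iii). ∎

Unless stated otherwise we take $t_0=w^{-1/2}$, so that $w^{-1}L\hat x=X(x)+o(1)$. For $g\in\mathbb R^4$ put $\operatorname{Var}_x(g)=\sum_{a<b}x_ax_b(g_a-g_b)^2$. Also put $h=1-\max_ax_a$.

**Lemma 3.** *Fix a $C^2$ function $G$ on a neighbourhood of the simplex. Let $\zeta$ be $x$ or $\hat x$, and put $V=e^{wNG(\zeta)}$ and $g=\nabla G(x)$. Then*
$$
\frac{LV}{w^2NV}=\nabla G(\zeta)\cdot\frac{L\zeta}{w}+\mathcal E+o(h+\nu),\qquad c\operatorname{Var}_x(g)\le\mathcal E\le C\operatorname{Var}_x(g).
$$
*If $G$ is affine and $\zeta=x$, the error is $o(\mathcal E+\nu)$.*

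*Proof.* A change from $b$ to $b'$ at site $i$ changes $\log V$ by $z=wN\pi_i(g_{b'}-g_b)+o(w)$. We have $e^z-1=z+(\frac12+O(w))z^2$, and the total rate of changes is at most $CN(h+\mu)$.

By Taylor's formula, the rate-weighted sum of $z$ is $wN\,\nabla G(\zeta)\cdot L\zeta+O(w(h+\mu))$. The quadratic terms contribute $w^2N(\mathcal E+o(h)+O(\mu))$, where
$$
\mathcal E=\tfrac12\sum_{i,j}N\pi_i^2Q_{ij}(g_{\xi_j}-g_{\xi_i})^2 .
$$
The bounds on $\mathcal E$ follow from the Poincaré inequality and $1/K\le N\pi_i\le K$. In the affine case with $\zeta=x$, the formula for $z$ is exact, so the total error is $O(w\mathcal E+\mu)$. ∎

Fix a sufficiently large constant $M\ge1$. It will only need to exceed fixed multiples of the ratios $C/c$. For $V_0=e^{-MwN(1-x_1)}$, the affine case and (4) give
$$
LV_0\ge w^2NV_0\big[x_1(1-x_1)+M\nu(\tfrac15-x_1)\big].\tag{6}
$$

### B. 1-Morphic States: The $IT$ Vertex

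At $x=(1,0,0,0)$, (3) becomes
$$
F_1-F_2=q(p-p_{IU}),\quad F_1-F_3=r(2q_1+q_3),\quad F_1-F_4=(q_2+q_3)(p-p_{NU}).\tag{7}
$$

*Proof of Theorem 1(b).* By (7), some $a\in\{2,4\}$ has $F_a>\bar F$ at the vertex. Apply Lemma 2 with $t_0=(4/\gamma)\log(1/\mu)$. This choice is admissible because $w\log(1/\mu)\to0$ and $\mu N\to\infty$. It gives $e^{-\gamma t_0/2}+t_0/N=o(\nu)$.

The jumps of $\hat x_a$ are $O(1/N)=o(\nu)$. By Lemma 2(ii), the second-order term in $L\log(\hat x_a+\nu)$ is $O(1/(N\nu))=o(w)$. Hence
$$
w^{-1}L\log(\hat x_a+\nu)=\frac{x_a(F_a-\bar F)+\nu(\frac14-x_a)}{x_a+\nu}+o(1).
$$
The right side is at least $-C$ everywhere, and at least $c$ on a fixed set $\{x_1\ge1-\rho\}$ with $\rho>0$. Its stationary mean is zero. So $\mathbb P_*(x_1<1-\rho)\ge c/(c+C)$, which contradicts $\mathbb E_*x_1\to1$. ∎

For the rest of this section $p>p^*$, so all three differences in (7) are positive. We first show that leaving the vertex is exponentially costly. The factor $\mu$ in the following bound is what permits arbitrarily rare mutations.

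**Lemma 4.** *Put $u=1-x_1$. There are constants $0<\delta<\rho\le\varepsilon$ and $\alpha>0$ such that, from every configuration with $u\le\delta$,*
$$
\mathbb P(u\text{ exceeds }\rho\text{ by time }t)\le(2+M\mu wNt)\,e^{-\alpha wN}\qquad(t\ge0).
$$

*Proof.* By (7), there are $c_1>0$ and $0<\rho\le\min\{\varepsilon,\frac12\}$ such that $X_1\ge2c_1u$ for $u\le\rho$. Take $\theta>0$ small. Put $\alpha=\theta\rho/2$ and $\delta=\alpha/(5\theta+2M)$.

Let $\psi$ be smooth, with $\psi=0$ on $(-\infty,\delta]$, $0\le\psi'\le1$, and $\psi'=1$ on $[2\delta,\infty)$. Put $V_1=e^{\theta wN\psi(1-\hat x_1)}$. In Lemma 3 we have $\mathcal E\le C\theta^2\psi'(u)u$. So for $\theta\le c_1/C$ and $u\le\rho$,
$$
LV_1\le w^2NV_1\big[-c_1\theta\psi'(u)u+o(1)\big].
$$
Thus $LV_1\le0$ for $2\delta\le u\le\rho$. For $u\le\delta/2$ we have $LV_1=0$, since $V_1=1$ before and after any jump. For $\delta/2\le u\le2\delta$ we have $LV_1\le o(1)\,w^2Ne^{2\theta\delta wN}$.

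Put $\Lambda=e^{2(\theta+M)\delta wN}$ and $W=V_1+\Lambda(1-V_0)$. On the last range $\Lambda V_0\ge e^{2\theta\delta wN}$, so the term $x_1(1-x_1)$ in (6) absorbs the error. Therefore $LW\le M\Lambda\mu wN$ whenever $u\le\rho$.

The function $W$ is nonnegative, and initially $W\le2\Lambda$. When $u>\rho$, we have $W\ge e^{\theta(\rho-3\delta)wN}=\Lambda e^{\alpha wN}$. Optional stopping gives the claim. ∎

### C. 2-Morphic States on the Edges

We next show that reaching the vertex has arbitrarily small exponential cost. For subsets $\mathcal A,\mathcal B$ of the simplex, write $\mathcal A\Rightarrow_\beta\mathcal B$ if there is a constant $T$ with the following property. From every configuration with $x\in\mathcal A$, the process visits $\mathcal B$ within time $T/\mu$ with probability at least $e^{-\beta wN}$. By the strong Markov property, the costs $\beta$ add along successive steps.

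**Lemma 5.** *Let $Z$ be a function of the configuration with $Z\le z_0+\beta$, and put $V=e^{wNZ}$. Suppose that $LV\ge c'\mu wNV$ wherever $Z>z_0$ and $x\notin\mathcal B$, for a constant $c'>0$. If $Z\ge z_0+1/(wN)$ whenever $x\in\mathcal A$, then $\mathcal A\Rightarrow_\beta\mathcal B$.*

*Proof.* Stop when $x\in\mathcal B$, when $Z\le z_0$, or at time $\beta/(c'\mu)$. The stopped process $e^{-c'\mu wNt+wN(Z-z_0)}$ is a submartingale with initial value at least $e$. Its final value is at most $e^{\beta wN}$ in the first case and at most $1$ in the others. So the first case has probability at least $(e-1)e^{-\beta wN}$. ∎

The next lemma carries the population along the neutral edge from $NU$ to $NT$, and along the edge from $NT$ to $IT$.

**Lemma 6.** *Let $(a,b)$ be $(3,4)$ or $(1,3)$. For all $\beta,\delta\in(0,1)$ there is $\delta'\in(0,1)$ such that*
$$
\{x_a+x_b\ge1-\delta'\}\Rightarrow_\beta\{x_a\ge1-\delta\}.
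$$

*Proof.* Let $m$ be the sum of the other two frequencies. In both cases $A_{ad}\ge A_{bd'}$ for all $d,d'\in\{a,b\}$. Expand $f_j-f_l$ in (4) as an average over neighbours of $j$ and $l$. A term can be negative only if $l$ or one of these neighbours has a type outside $\{a,b\}$. Each of these sites has law at most $2\pi$, so $S_a\ge-Cm$.

Take
$$
Z=G(x)=\theta\log(1+x_a/s)-Mm,\qquad s=\frac{\theta}{8M},\qquad z_0=-\theta .
$$
Choose $\theta$ so small that $s\le1/20$ and $\theta(1+\log(1+1/s))\le\min\{\beta,\delta/2\}$. Then $Z\le z_0+\beta$. If $Z>z_0$ and $x_a<1-\delta$, then $m\le\delta/2\le x_b$. We work in this region.

The gradient has $g_a=\theta/(s+x_a)\in[\theta/2,8M]$ and $g_b=0$. Its other two entries are $-M$. Hence
$$
g\cdot S\ge-CMm,\qquad \operatorname{Var}_x(g)\ge M^2m/2+\theta^2\delta x_a/8 .
$$
Since $M$ is large, $g\cdot S+\mathcal E\ge c'(m+x_a)$ for some $c'>0$ depending on $\theta$ and $\delta$. Note that $h\le m+x_a$.

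The mutation term in Lemma 3 is $\nu[g_a(\frac14-x_a)-M(\frac12-m)]$. If $x_a\le s$, then $g_a\ge4M$ and this term is at least $3M\nu/10$. If $x_a>s$, it is $O(\nu)$, whereas $c'x_a\ge c's$. In both cases Lemma 3 gives $LV\ge(M/4)\mu wNV$. Apply Lemma 5 with $\delta'=\theta/(2M)$. ∎

### D. 3-Morphic States on the Face $x_{IU}=0$

On this face, (3) gives
$$
X_1+X_3=q_3(p+2r)\,x_1x_4\,(y-y^*),\qquad y^*=\frac{q_3+q_2(2-p)-2rq_1}{q_3(p+2r)}.\tag{8}
$$
Here $y^*<1$ because $p>p_{NU}$. The flow cannot cross the level $y=y^*$, but the process can cross it at small cost.

**Lemma 7.** *Let $\beta,\delta,y_0\in(0,1)$ with $y_0\ge y^*$. There is $\delta'>0$ such that*
$$
\{x_2\le\delta',\ y\ge y_0-\delta'\}\Rightarrow_\beta\{y\ge1-\delta\}.
$$

*Proof.* Put $\theta=\min\{\beta,\delta/2\}$ and $G=\theta y-Mx_2$. Take $Z=G(\hat x)$ and $z_0=\theta(y_0-\sigma)$, where $0<\sigma\le y_0/4$. Then $Z\le\theta\le z_0+\beta$.

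Suppose that $Z>z_0$ and $y<1-\delta$. Since $Z=G(x)+o(1)$, we have $y\ge y_0-2\sigma$ and $x_2\le\delta/2\le x_4$. Moving the mass $x_2$ to $x_4$ and using (8) gives $X_1+X_3\ge-C(\sigma+x_2)$. Also $|X_2|\le Cx_2$. Lemma 3 now yields
$$
\frac{LV}{w^2NV}\ge-C\theta\sigma-CMx_2+c\big(M^2x_2/2+\theta^2y_0\delta/4\big)-o(1).
$$
For small $\sigma$ this exceeds a positive constant, and hence exceeds $\nu$. Apply Lemma 5 with $\delta'=\theta\sigma/(2(\theta+M))$. ∎

### E. 4-Morphic States and Global Stability

**Lemma 8.** *For all $\beta,\delta\in(0,1)$, the mean time to reach $\{x_1\ge1-\delta\}$ from any configuration is at most $e^{5\beta wN}/\mu$.*

*Proof.* We introduce $IT$ by mutation, follow the flow, and then use Lemmas 6 and 7.

*1) Introducing $IT$.* Put $\delta_0=\beta/(10M)$, $Z=M\min\{x_1,2\delta_0\}$ and $z_0=-M\delta_0$. By (6), $LV\ge(M/10)\mu wNV$ when $x_1<\delta_0$. Lemma 5 shows that the whole simplex leads to $\{x_1\ge\delta_0\}$ at cost $\beta$.

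*2) The flow.* Every solution of $\dot x=X(x)$ with $x_1(0)>0$ comes arbitrarily close to
$$
\Sigma=\{x_1+x_2=0\}\cup\{x_2=0,\ y\ge y^*\}.
$$
To see this, we may assume that $x_1+x_2$ stays bounded away from zero. By (3), $F_1-F_2$ is an affine function of $x_1+x_2$ that is nonnegative at $0$. By (7) it is positive at $1$. So $x_2/x_1$ decays exponentially.

The limit set of the solution is thus a nonempty compact invariant subset of $\{x_2=0,\ x_1>0\}$. Suppose that it contained a point with $y<y^*$. By (8), $y$ would decrease along the orbit of that point at a rate bounded away from zero, which is impossible. Hence the limit set lies in $\Sigma$.

*3) Following the flow.* Let $\mathcal O$ be an open neighbourhood of $\Sigma$. By compactness and continuous dependence, there are $T,\sigma>0$ with the following property. Every solution from $\{x_1\ge\delta_0\}$ visits, by time $T$, a point whose $\sigma$-neighbourhood lies in $\mathcal O$.

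By Lemma 2, uniformly for $s\le T$, the process satisfies
$$
x(s/w)=x(0)+\int_0^sX(x(s'/w))\,ds'+\mathcal M_s+o(1),
$$
where $\mathcal M$ is a martingale with $\mathbb E|\mathcal M_T|^2\le CT/(wN)\to0$. By the inequalities of Doob and Gronwall, the process visits $\mathcal O$ by time $T/w$ with probability $1-o(1)$. Hence $\{x_1\ge\delta_0\}\Rightarrow_\beta\mathcal O$.

*4) Choosing $\mathcal O$.* Two applications of Lemma 6 give $\delta_1$ and then $\delta_2$ such that
$$
\{y\ge1-\delta_1\}\Rightarrow_\beta\{x_1\ge1-\delta\},\qquad \{x_1+x_2\le\delta_2\}\Rightarrow_\beta\{x_3\ge1-\delta_1\}\subset\{y\ge1-\delta_1\}.
$$
Apply Lemma 7 with $y_0=\max\{y^*,\delta_2/2\}$ and target $\{y\ge1-\delta_1\}$ to obtain $\delta_3$. Put
$$
\mathcal O=\{x_1+x_2<\delta_2\}\cup\{x_2<\delta_3,\ y>y_0-\delta_3\}.
$$
This set contains $\Sigma$, because a point with $x_2=0$ and $y^*\le y<y_0$ has $x_1<\delta_2$.

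The total cost from any configuration to $\{x_1\ge1-\delta\}$ is thus at most $4\beta$. Repeated trials bound the mean hitting time by a constant times $e^{4\beta wN}/\mu$. ∎

*Proof of Theorem 1(a).* Take $\delta,\rho,\alpha$ from Lemma 4, and put $t=e^{\alpha wN/2}/\mu$. Run the stationary process on $[0,t]$. By Lemma 8, its mean time to reach $\{x_1\ge1-\delta\}$ is at most $e^{\alpha wN/4}/\mu$. After that visit, Lemma 4 applies. Averaging over $[0,t]$ gives
$$
\mathbb P_*(x_1<1-\rho)\le e^{-\alpha wN/4}+(2+MwN)e^{-\alpha wN/2}\le e^{-\alpha wN/5}.
$$
Since $\rho\le\varepsilon$, this contradicts the choice of counterexamples with $\eta\to0$. ∎

## IV. Interference and Synergy

On complete graphs $q_3\to1$, so Theorem 1 gives the well-mixed threshold $p^*\to1-r$. Following [2], we speak of *interference* if $p^*>1-r$. We speak of *synergy* if $0<p^*<1-r$. In that case a penalty and a network can succeed together although each fails alone. For $\kappa>0$, (2) shows that interference occurs exactly when
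$$
r<r_c:=\frac{1-\kappa-\lambda}{1+3\kappa+\lambda}.\tag{9}
$$

The pair approximation corresponds to
$$
\kappa=\frac1{k+2},\qquad \lambda=\lambda_k:=\frac{(k+3)(k-2)}{k(k+2)}.
$$
These values give $p_{IU}=p_{1,b}$, $p_{NU}=p_{1,a}$ and $r_c=3/(k^2+3k-3)$. We now compare them with the true values.

**Theorem 2.** *Fix $k\ge3$ and $r\in(0,1)$. Let $N\to\infty$ along $k$-regular graphs in $\mathcal G(1,\gamma)$, for some fixed $\gamma>0$. The following statements hold up to errors $o(1)$.*

*(a) For every such sequence,*
$$
\kappa=\frac1{k+2},\qquad 0\le\lambda\le\lambda_k-\frac{4(k-1)(k-2)}{9k^4(k+2)}.
$$
*Hence $p_{IU}=p_{1,b}$, whereas $p_{NU}-p_{1,a}$ is bounded below by a positive constant. Moreover, $p^*\le\max\{0,\,2-2r(k+3)/(k+1)\}$.*

*(b) For uniformly random $k$-regular graphs, with probability tending to one, $\lambda\ge\lambda_k-8/(k(k^2-4))$. If also $k\ge4$ and $r\ge2/k$, then $p^*=p_{1,b}$.*

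*(c) For every sufficiently large $k$ there is such a sequence, with $\gamma$ depending on $k$, for which $\lambda=O(1/k)$ and $p^*=2(1-r)+O(1/k)$. The implied constants are absolute.*

*Proof.* We omit the $o(1)$ terms. A *move* is a jump of a walk to a different site.

(a) We begin with standard identities for two walks; compare [8], [10]. Let $P$ be the simple random walk matrix, so that $(k+1)^2Q^2=I+2kP+k^2P^2$. Let $\varphi(u,v)$ be the probability that walks from $u$ and $v$ have not merged by time $\sqrt N$. Put $\varphi_n=N^{-1}\sum_{u,v}P^n(u,v)\varphi(u,v)$.

By Lemma 1(i), halving the time horizon changes $\varphi$ by $o(1)$ uniformly. Conditioning on the first move therefore gives $\varphi=(P\varphi+\varphi P)/2$ off the diagonal. Sum this against $P/N$ and against $P^2/N$, whose diagonal entries are $0$ and $1/(kN)$. The results are
$$
\varphi_2=\varphi_1,\qquad \varphi_3=(1+1/k)\varphi_1 .
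$$
Now $q=\mathbb E\varphi(J_0,J_1)$ and $q_1-q_2=\mathbb E\varphi(J_0,J_2)-\mathbb E\varphi(J_1,J_2)$. Hence
$$
(k+1)^2q=k(k+2)\varphi_1,\qquad (k+1)^2(q_1-q_2)=k\varphi_1 .\tag{10}
$$
Lemma 1(ii) keeps $\varphi_1$ bounded away from zero, so $\kappa=1/(k+2)$.

Next start three walks from a uniform site $i$ and two independent uniform neighbours $u,v$ of $i$. Put $U=\mathbb P(i|uv)$. Listing the partitions shows that $\mathbb P(u|iv)-U=\varphi_2-\varphi_1=0$.

Split $q_2$ according to the number of $P$-steps from $J_1$ to $J_0$. Zero steps contribute nothing to $(k+1)^2q_2$, and one step contributes $2kU$. Two steps, with $J_2$ equal to the intermediate site, contribute $k\,\mathbb P(u|iv)$. Thus
$$
(k+1)^2q_2=3kU+U',\tag{11}
$$
where $U'\ge0$ is the contribution of the remaining two-step cases.

The case $u=v$ contributes $\varphi_1/k$ to $U$. When $u\ne v$, consider the following first three moves. The walk at $i$ moves to a neighbour $i'\notin\{u,v\}$, and then the other two walks move to $i$, in either order. This has probability
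$$
\frac{k-2}{3k}\cdot\frac2{3k}\cdot\frac1{3k},
$$
and it leaves the two groups on a uniformly distributed edge $(i,i')$. Therefore
$$
kU\ge\varphi_1\Big(1+\frac{2(k-1)(k-2)}{27k^3}\Big).
$$
Since $\lambda=1-\kappa-2q_2/q$, (10) and (11) give the bound on $\lambda$.

Finally, $\partial p_{NU}/\partial\lambda$ has the sign of $2r\kappa+\kappa-1$, which is negative. Comparison with $\lambda=\lambda_k$ and with $\lambda=0$ gives the remaining claims.

(b) By Friedman's theorem [18], the second adjacency eigenvalue is at most $2\sqrt{k-1}+o(1)$ with probability tending to one. So the graphs have a uniform spectral gap. They also converge locally to the $k$-regular tree. By Lemma 1(i), we may compute on that tree with an infinite time horizon.

On the tree, the distance between two walks is a biased random walk. Walks at distance $d$ therefore merge with probability $z^d$, where $z=1/(k-1)$. It follows that
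$$
\varphi_1=1-z,\qquad kU\le\varphi_1+(k-1)z^2,\qquad U'\le(k-1)^2z^3 .
$$
Hence $(k+1)^2q_2\le\varphi_1(3+4/(k-2))$, which gives the lower bound on $\lambda$.

By (2), $p_{NU}\le p_{IU}$ is equivalent to $p_{IU}(1-\lambda+\kappa)\le2r\lambda$. Let $k\ge4$ and $r\ge2/k$, so that $p_{IU}\le1-2/k$. After multiplication by $k^2(k+2)/2$, the left side is at most $k^2+k-2$. The right side is at least $2(k^2+k-10)$, which is larger.

(c) Take $4$-regular expanders that converge locally to the tree, as in (b). Replace each vertex by a *block*, namely a complete graph on $k+1$ sites with two disjoint edges deleted. Attach the four original edges, now called *bridges*, to the four ends of the deleted edges, called *ports*.

The new graphs are $k$-regular. For fixed $k$ the blocks are connected and of bounded size, so the edge expansion stays bounded below. Cheeger's inequality then gives a uniform spectral gap. As in (b), we may compute on the infinite tree of blocks.

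Consider two walks in one block. A move merges them with probability $1/k$, unless they occupy the ends of a deleted edge. That exception cannot occur twice in succession. So the mean number of moves until they merge or one leaves is at most $2k$. Each move lands on a port with probability at most $4/k$, and each move from a port crosses a bridge with probability $1/k$. Thus one of them leaves before they merge with probability $O(1/k)$.

The sites $J_0,J_1,J_2$ lie in one block with probability $1-O(k^{-2})$. For three walks in one block to remain distinct, one must leave before any merger. One of the other two must then leave before they merge. Hence $q_3=O(k^{-2})$.

For a lower bound on $q$, note that $J_0,J_1$ are distinct non-port sites of one block with probability $1-O(1/k)$. From such sites, one walk reaches a port before they merge with probability $4/5$. The next move takes it across the bridge with probability $1/(2k)$.

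Now suppose that the walks are in different blocks. With probability $1-O(1/k)$, both are at non-port sites at some time before the next crossing. By symmetry, that crossing then uses a uniform port of its block. So for large $k$, each crossing increases the distance between their blocks with conditional probability at least $2/3$. The walks therefore never share a block again with probability at least $1/2$.

Hence $q\ge c/k$ for an absolute constant $c>0$, and $\lambda=O(1/k)$. Formula (2) completes the proof. ∎

By (9), interference occurs on a strictly larger range of $r$ than the pair approximation predicts, on every sufficiently large regular expander of fixed degree $k\ge3$. For random regular graphs the correction is small: $r_c=3/k^2+O(k^{-3})$, which supports the qualitative conclusion of [2]. For the clustered graphs of part (c), however, $r_c=1-O(1/k)$. Two networks of the same large degree can thus show synergy and interference, respectively, for almost all $r$. Part (c) also shows that the upper bound on $p^*$ in part (a) is sharp up to $O(1/k)$.

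We have shown that two coefficients of an expander with comparable degrees determine the penalty needed for long-run trust under weak selection. We have not proved Theorem 1(b) for mutation rates below its stated range. That case remains open, as do strong selection, networks with large hubs, and lattices, whose spectral gap vanishes as they grow.
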